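# A stationary forward–backward algorithm with residual of optimal order and little accumulation of errors

Claude

*Autonomous unpublished manuscript*

**Abstract** To every nonexpansive mapping $T$ of a real Hilbert space we attach an explicit nonexpansive mapping of a weighted product space. Evaluating it takes one evaluation of $T$ and countably many projections onto balls. If $T$ has a fixed point, the Picard iteration of the new mapping gives $\|x_n-Tx_n\|=O(1/n)$ from every initial state. This is the optimal order, and it is reached with no anchor, iteration counter or restart. The constant is a large absolute multiple of $R(5+|\log_2R|)^2$, where $R$ is the initial distance to the fixed points. Evaluation errors $O(n^{-a})$ give the residual $o(1/n)$ if $a>1$, and $O(n^{-b})$ for every $b<a$ if $0<a\le1$. Logarithmically many balls suffice for a prescribed accuracy. We apply the results to forward–backward splitting, equilibrium problems and convex programming.

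**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 47J40

## 1 Introduction

Many problems in optimization and equilibrium theory ask for a zero of a monotone operator, or of a sum of two such operators. The proximal point algorithm [24] and the forward–backward method [23] reduce this task to finding a fixed point of a nonexpansive mapping $T$ of a Hilbert space $H$. Progress is measured by the residual $\|x_n-Tx_n\|$. Its worst-case order is $n^{-1/2}$, already for the proximal point algorithm [13].

In practice $T$ is evaluated with errors. Rockafellar [24] assumed that they are summable. Boikanyo and Moroşanu [3] allowed errors that only tend to zero, using step sizes that tend to infinity. Yao and Shahzad [26], and then Dadashi and Postolache [9] for the forward–backward method, allowed bounded step sizes. In their schemes the error is multiplied by a vanishing weight, and no rate is obtained. Rates for inexact Krasnosel'skii–Mann iterations, at best of order $n^{-1/2}$, are given in [5]. See [17] for recent work on nonsummable errors.

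Without errors, Halpern's iteration has residual $O(1/n)$ [15,19,25], and no deterministic method has a better worst-case order [22]. The exactly optimal methods with prescribed coefficients are described in [27], and an inertial method with residual $o(1/n)$ is given in [4]. All these methods use coefficients that depend on $n$. For the related problem of monotone Lipschitz equations, stationary linear methods with finite memory cannot improve on $n^{-1/2}$ [12]. Acceleration is also sensitive to errors: the analyses of the inexact Halpern iteration in [11,18] need errors of order $n^{-3/2}$ or smaller to keep the rate.

We show that the optimal order can be reached by iterating one fixed nonexpansive mapping, and that errors then hardly accumulate. For $k\in\mathbb Z$, let $P_k$ be the projection onto the closed ball of radius $2^k$ centered at $0$. Put
$$p_k=(5+|k|)^{-2},\qquad p_\infty=1-\sum_{k\in\mathbb Z}p_k .$$
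Starting from $x_0\in H$ and $u_k^0=0$, the algorithm is
$$\begin{cases}d_n=Tx_n+e_n-x_n,\\ u_k^{n+1}=P_k(u_k^n+d_n),\quad k\in\mathbb Z,\\ x_{n+1}=x_n+p_\infty d_n+\sum_{k\in\mathbb Z}p_k(u_k^{n+1}-u_k^n),\end{cases}\tag{1.1}$$
where $e_n$ is the error. Suppose that $T$ has a fixed point at distance $R$ from $x_0$, and let $\psi(r)=r(5+|\log_2r|)^2$. We prove the following, with an absolute constant $c$.

1. Without errors, $\|x_n-Tx_n\|\le c\,\psi(R)/n$.
2. If $\|e_n\|=O(n^{-a})$, then the residual is $o(1/n)$ for $a>1$. It is $O(n^{-b})$ for every $b<a$ when $0<a\le1$. The algorithm does not use $a$, and no method can guarantee an order better than $n^{-a}$ under such errors.
3. For arbitrary errors and $N\ge2$,
$$\sum_{n<N}\|x_n-Tx_n\|\le c\,(\log_2N)^4\,\psi\Big(R+\sum_{n<N}\|e_n\|\Big).$$

The first two statements come from Theorem 3.1. It is an analogue of Brezis's regularizing inequality [6],
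$$\|A^0S(t)u\|\le\|A^0v\|+\|u-v\|/t,$$
where $S(t)$ is the semigroup generated by a subdifferential $A$ and $A^0$ is the minimal section of $A$. Brezis's inequality fails for general monotone operators, whereas Theorem 3.1 holds for every nonexpansive $T$. Our constants are large, and we have not tried to reduce them.

Several ingredients are classical. The recursion for $u_k^n$ is Moreau's catching-up scheme [20] for the stop operator of hysteresis theory. A weighted sum of stops is a Prandtl–Ishlinskii operator, and the damping of oscillations by such operators was studied by Krejčí [16]. Related ideas are the addition of iterates of several online algorithms [8] and regularization at many scales [1]. Our main argument estimates the length of the trajectory through inscribed polygons at all dyadic scales, in the spirit of Jones [14]. The gain in length at each scale is controlled by comparing the orbit with its own time shifts.

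Section 2 introduces the product space and a geometric lemma. Section 3 proves the rates and specializes them to forward–backward splitting. Section 4 treats equilibrium problems and convex programming.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $T\colon H\to H$ is nonexpansive, with fixed point set $F(T)$. Logarithms are to base $2$. We put $\psi(0)=0$. Then $\psi$ is continuous and increasing on $[0,\infty)$, and
$$\psi(r)\ge25r,\qquad\psi(\sqrt2\,r)\le2\psi(r),\qquad\psi(tr)\le t(1+\log t)^2\psi(r)\quad(t\ge1).\tag{2.1}$$
Also $\sum_{k\in\mathbb Z}p_k\le\frac1{25}+\frac25=0.44$, so that $p_\infty>\frac12$.

**Definition 2.1** Let $C\subset H$ be nonempty, closed and convex, and let $\alpha>0$. A mapping $A\colon C\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. The *resolvent* of a maximal monotone operator $B$ is $J_\lambda=(I+\lambda B)^{-1}$, where $\lambda>0$.

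**Lemma 2.2** [2] *The projection $P_C$ and the resolvent $J_\lambda$ are firmly nonexpansive on $H$. If $A$ is $\alpha$-inverse strongly monotone and $0<\lambda\le2\alpha$, then $I-\lambda A$ is nonexpansive on $C$ and $F(J_\lambda(I-\lambda A))=(A+B)^{-1}(0)$.*

**Definition 2.3** Let $\mathbf H$ be the Hilbert space of families $U=(u_k)_{k\in\mathbb Z\cup\{\infty\}}$ in $H$ with $\|U\|^2=\sum_kp_k\|u_k\|^2<\infty$. Put
$$\mathbf K=\{U\in\mathbf H:\|u_k\|\le2^k\text{ for all }k\in\mathbb Z\},\qquad LU=\sum_kp_ku_k,\qquad\Pi U=(P_ku_k)_k,$$
where $P_\infty=I$. For $d\in H$ we write $U+d=(u_k+d)_k$. The *lift* of $T$ is the mapping $\mathbf T\colon\mathbf K\to\mathbf K$ given by
$$\mathbf TU=\Pi(U+d(U)),\qquad d(U)=T(LU)-LU .$$
Its residual is $\sigma(U)=\|\mathbf TU-U\|$.

Note that $\|LU\|\le\|U\|$. Let $\iota x$ be the family with $u_\infty=x/p_\infty$ and all other coordinates zero. Then $L\iota x=x$ and $\|\iota x\|\le\sqrt2\|x\|$.

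**Lemma 2.4** *Let $U,V\in\mathbf K$ and $W,W'\in\mathbf H$.*

(i) $\|(U+d(U))-(V+d(V))\|\le\|U-V\|$.

(ii) *With $g_k=w_k-P_kw_k$ and $g_k'=w_k'-P_kw_k'$, we have*
$$\|\Pi W-\Pi W'\|^2+2\sum_{k\in\mathbb Z}p_k\langle g_k-g_k',P_kw_k-P_kw_k'\rangle\le\|W-W'\|^2 .$$
*Every term of the sum is nonnegative, and $\langle g_k,P_kw_k\rangle=2^k\|g_k\|$.*

(iii) *$\mathbf T$ is nonexpansive, and $\sigma(U)\le\|d(U)\|\le\sqrt2\,\sigma(U)$.*

(iv) *If $z\in F(T)$, then $U+\iota(z-LU)$ is a fixed point of $\mathbf T$ at distance at most $\sqrt2\|LU-z\|$ from $U$.*

*Proof* Let $x=LU$, $y=LV$ and $d=d(U)-d(V)$. The square of the left side of (i) equals
$$\|U-V\|^2+2\langle x-y,d\rangle+\|d\|^2=\|U-V\|^2+\|Tx-Ty\|^2-\|x-y\|^2,$$
which proves (i).

For (ii), expand $\|(P_kw_k-P_kw_k')+(g_k-g_k')\|^2$. The inner products are nonnegative because $P_k$ is firmly nonexpansive. If $g_k\ne0$, then $P_kw_k=2^kg_k/\|g_k\|$.

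By (i) and (ii), $\mathbf T$ is nonexpansive. Each coordinate of $\mathbf TU-U$ has norm at most $\|d(U)\|$, and the coordinate $\infty$ equals $d(U)$. This gives (iii). The state in (iv) lies in $\mathbf K$ and is mapped to $z$ by $L$, so it is fixed by (iii). □

Since $\mathbf T$ is nonexpansive, $\sigma$ is $2$-Lipschitz and $\sigma(\mathbf TU)\le\sigma(U)$.

An *orbit with errors* $\{e_n\}$ is a sequence defined from some $U^0\in\mathbf K$ by
$$x_n=LU^n,\qquad d_n=d(U^n)+e_n,\qquad W^n=U^n+d_n,\qquad U^{n+1}=\Pi W^n .$$
It is *exact* if all $e_n$ vanish. Algorithm (1.1) is the orbit with $U^0=\iota x_0$. We have $\|U^{n+1}-U^n\|\le\|d_n\|$ and, for $m\le n$,
$$\|U^n-\mathbf T^{n-m}U^m\|\le\sum_{j=m}^{n-1}\|e_j\|.\tag{2.2}$$
Looking at the coordinate $\infty$, we also get
$$\Big\|\sum_{j=m}^{n-1}d_j\Big\|\le\sqrt2\,\|U^n-U^m\|.\tag{2.3}$$
For $k\in\mathbb Z$ put
$$g_k^n=u_k^n+d_n-u_k^{n+1},\qquad Q_k(m,n)=\langle g_k^n-g_k^m,\,u_k^{n+1}-u_k^{m+1}\rangle .$$
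Lemma 2.4 gives $Q_k(m,n)\ge0$ and
$$\|U^{n+1}-U^{m+1}\|^2+2p_kQ_k(m,n)\le\|W^n-W^m\|^2,\tag{2.4}$$
$$\|W^n-W^m\|\le\|U^n-U^m\|+\|e_n\|+\|e_m\|.\tag{2.5}$$

Let $N$ be a multiple of $2^J$. For $0\le j\le J$, let $\mathcal D_j$ be the partition of $\{0,\dots,N-1\}$ into blocks of $2^j$ consecutive integers. Put
$$\Lambda_j=\sum_{I\in\mathcal D_j}\Big\|\sum_{n\in I}d_n\Big\| .$$
This is the length of a polygon inscribed in the path with increments $d_n$. For a block $I$ with halves $I'$ and $I''$, let
$$\Delta(I)=\Big\|\sum_{n\in I'}d_n\Big\|+\Big\|\sum_{n\in I''}d_n\Big\|-\Big\|\sum_{n\in I}d_n\Big\| .$$
Telescoping gives
$$\sum_{n<N}\|d_n\|=\Lambda_0=\Lambda_J+\sum_{j=1}^J\sum_{I\in\mathcal D_j}\Delta(I).\tag{2.6}$$
The next lemma says that a bend of the path forces a loss in (2.4).

**Lemma 2.5** *For every orbit, every block $I$ of $M=2^j\ge2$ indices and every $k\in\mathbb Z$,*
$$\Delta(I)\le6\cdot2^k+\frac1{2^kM}\sum_{m,n\in I,\ m<n}Q_k(m,n).$$

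*Proof* We omit the subscript $k$. Since $d_n=g^n+u^{n+1}-u^n$, the sums of $d_n$ and of $g^n$ over an interval differ by at most $2\cdot2^k$ in norm. Hence
$$\Delta(I)\le6\cdot2^k+\sum_{n\in I}\|g^n\|-\Big\|\sum_{n\in I}g^n\Big\| .$$
On the other hand, $\langle g^n,u^{n+1}\rangle=2^k\|g^n\|$ and $\|\sum_{n\in I}u^{n+1}\|\le2^kM$. Therefore
$$\begin{aligned}\sum_{m,n\in I,\ m<n}Q(m,n)&=M\sum_{n\in I}\langle g^n,u^{n+1}\rangle-\Big\langle\sum_{n\in I}g^n,\sum_{n\in I}u^{n+1}\Big\rangle\\&\ge2^kM\Big(\sum_{n\in I}\|g^n\|-\Big\|\sum_{n\in I}g^n\Big\|\Big).\end{aligned}$$
The two estimates prove the lemma. □

## 3 Main results

We begin with the regularizing inequality. It does not require $T$ to have a fixed point.

**Theorem 3.1** *There is an absolute constant $c_0\ge1$ such that, for every nonexpansive $T\colon H\to H$, all $U,V\in\mathbf K$ and all $n\ge1$,*
$$\sigma(\mathbf T^nU)\le\max\Big\{16\,\sigma(V),\ \frac{c_0\,\psi(\|U-V\|)}n\Big\}.\tag{3.1}$$

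*Proof* We first show that there is an absolute constant $c_2$ with the following property.

*Claim. Let $\rho,\varepsilon>0$, $\|U-V\|\le\rho$, $\sigma(U)\le\varepsilon$ and $\sigma(V)\le\varepsilon/16$. Then $\sigma(\mathbf T^NU)\le\varepsilon/2$ for some $N\le c_2\psi(\rho)/\varepsilon$.*

If $\varepsilon\ge8\rho$, then $\sigma(U)\le\sigma(V)+2\rho<\varepsilon/2$, and $N=0$ will do. Otherwise choose the integer $J\ge3$ with
$$32\rho/\varepsilon\le2^J<64\rho/\varepsilon .$$
Consider the exact orbit $U^n=\mathbf T^nU$. Let $N$ be a positive multiple of $2^J$, and suppose that $\sigma(U^N)>\varepsilon/2$. Then $\|d_n\|\ge\sigma(U^n)>\varepsilon/2$ for $n<N$, so
$$\Lambda_0>N\varepsilon/2.\tag{3.2}$$
Comparison with the exact orbit of $V$ gives
$$\|U^{n+2^J}-U^n\|\le2\rho+2^J\sigma(V)\le2^J\varepsilon/8 .$$
Hence, by (2.3),
$$\Lambda_J\le N\varepsilon/4.\tag{3.3}$$

Next we compare the orbit with its shift by $h\ge1$ steps. By (2.4) and (2.5),
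$$2p_kQ_k(m,m+h)\le\|U^{m+h}-U^m\|^2-\|U^{m+h+1}-U^{m+1}\|^2 .$$
Summing over $m$, we obtain
$$2p_k\sum_{m\ge0}Q_k(m,m+h)\le\|U^h-U^0\|^2\le h^2\varepsilon^2 .$$
Two indices in the same block of $\mathcal D_j$ differ by less than $2^j$, and $\sum_{h<2^j}h^2\le2^{3j}/3$. Lemma 2.5 therefore gives, for $1\le j\le J$ and any $k\in\mathbb Z$,
$$\sum_{I\in\mathcal D_j}\Delta(I)\le6N\,2^{k-j}+\frac{\varepsilon^22^{2j-k}}{6p_k}.\tag{3.4}$$
Write $j=J-i$ and choose $k$ such that
$$\rho\,2^{-4-3i/2}<2^k\le\rho\,2^{-3-3i/2}.\tag{3.5}$$
The first term on the right of (3.4) is then at most $\frac6{256}2^{-i/2}N\varepsilon$. Since $5+|k|\le(2+i)(5+|\log\rho|)$, the second is at most $2^{14}(2+i)^22^{-i/2}\psi(\rho)$. Summing over $i$ and using $\sum_{i\ge0}2^{-i/2}<4$, we get
$$\sum_{j=1}^J\sum_{I\in\mathcal D_j}\Delta(I)\le\frac{N\varepsilon}8+c_1\psi(\rho),\qquad c_1=2^{14}\sum_{i\ge0}(2+i)^22^{-i/2}.$$
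Together with (2.6), (3.2) and (3.3), this yields $N<8c_1\psi(\rho)/\varepsilon$.

Consequently, the least multiple $N$ of $2^J$ with $N\ge8c_1\psi(\rho)/\varepsilon$ satisfies $\sigma(U^N)\le\varepsilon/2$. Since $2^J\le3\psi(\rho)/\varepsilon$, the claim holds with $c_2=8c_1+3$.

To prove (3.1), put $\rho=\|U-V\|$ and $\varepsilon=\sigma(\mathbf T^nU)$. We may assume that $\varepsilon>16\sigma(V)$, which forces $\rho>0$. Choose $l\ge0$ with $\sigma(U)\le2^l\varepsilon$. Applying $\mathbf T$ to both states increases neither their distance nor their residuals. So we may use the claim successively with $2^l\varepsilon,\dots,2\varepsilon,\varepsilon$. After at most $2c_2\psi(\rho)/\varepsilon$ steps in total, the residual of the orbit of $U$ is at most $\varepsilon/2$. The residual is nonincreasing, so $n<2c_2\psi(\rho)/\varepsilon$. This is (3.1) with $c_0=2c_2$. □

**Theorem 3.2** *Suppose that $F(T)\ne\emptyset$. Every exact orbit satisfies*
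$$\|x_{m+n}-Tx_{m+n}\|\le\frac{3c_0\,\psi(\operatorname{dist}(x_m,F(T)))}n\qquad(m\ge0,\ n\ge1).\tag{3.6}$$
*Moreover, $\{U^n\}$ converges strongly to a fixed point of $\mathbf T$, $\{x_n\}$ converges strongly to a fixed point of $T$, and $\|x_n-Tx_n\|=o(1/n)$.*

*Proof* Apply Theorem 3.1 to $U^m$ and the fixed point given by Lemma 2.4(iv) for $z=P_{F(T)}x_m$. Then Lemma 2.4(iii) and (2.1) give (3.6).

For convergence we adapt Moreau's argument for fixed point sets with interior [21]. Let $z\in F(T)$. Lemma 2.4(i) and (ii), used with the state $\iota z$, give
$$\|U^{n+1}-\iota z\|^2+2^{k+1}p_k\|g_k^n\|\le\|U^n-\iota z\|^2 .$$
Thus $G_k=\sum_n\|g_k^n\|$ is finite for each $k\in\mathbb Z$, and $\sup_{k\ge0}G_k<\infty$. Put
$$s_n=\sum_{j<n}d_j=u_k^n-u_k^0+\sum_{j<n}g_k^j .$$
Then $\limsup_{m,n\to\infty}\|s_n-s_m\|\le2^{k+1}$ for every $k\in\mathbb Z$. Hence $\{s_n\}$ converges, and so does every coordinate of $U^n$.

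The norms $\|u_k^n-u_k^0\|$ are bounded uniformly in $k$ and $n$. Indeed, they are at most $2$ for $k\le0$, and at most $\sup_n\|s_n\|+\sup_{k\ge0}G_k$ for the other indices. By dominated convergence, $U^n$ converges in $\mathbf H$ to some $U^*\in\mathbf K$. By continuity $\mathbf TU^*=U^*$, so $x_n\to LU^*\in F(T)$. Finally, (3.6) with $m\in\{n-1,n\}$ gives the rate $o(1/n)$. □

The radii $2^k$ may be multiplied by any $r>0$, which replaces $\psi(t)$ by $r\psi(t/r)$. If $\operatorname{dist}(x_0,F(T))\le r$, then (3.6) gives the bound $75c_0r/n$. Up to an absolute factor, this equals the lower bound $2r/(n+1)$ of [22] for deterministic methods in sufficiently high dimension.

We now allow errors. The next proof uses that (3.1) holds for every pair of states.

**Theorem 3.3** *Suppose that $F(T)\ne\emptyset$, and consider an orbit with arbitrary errors. For integers $m\ge0$ and $n,q\ge1$, put*
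$$R=\operatorname{dist}(x_m,F(T)),\qquad\delta=\max_{1\le r\le n}\frac1r\sum_{j=m+n-r}^{m+n-1}\|e_j\| .$$
*Then*
$$\|x_{m+n}-Tx_{m+n}\|\le16^qc_0\Big(\frac{\psi(R)}n+n^{1/q}(1+\log n)^2\psi(\delta)\Big).\tag{3.7}$$

*Proof* Let $\beta=\lfloor n^{1/q}\rfloor+1$, so that $2\le\beta\le2n^{1/q}$ and $\beta^q>n$. Define $r_0=n$ and $r_i=\lfloor r_{i-1}/\beta\rfloor$. Let $l\le q$ be the first index with $r_l=0$. Put $t_i=m+n-r_i$ and, for $1\le i\le l$,
$$h_i=t_i-t_{i-1},\qquad V_i=\mathbf T^{h_i}U^{t_{i-1}} .$$
Then $h_i\ge r_{i-1}/2$. By (2.2), $\|V_i-U^{t_i}\|\le\delta r_{i-1}$.

Theorem 3.1, Lemma 2.4(iv) and (2.1) give $\sigma(V_1)\le4c_0\psi(R)/n$. For $1\le i<l$ we have
$$r_{i-1}<\beta(r_i+1)\le2\beta r_i\le4\beta h_{i+1}.$$
Applying Theorem 3.1 to the pair $U^{t_i},V_i$ and using (2.1), we obtain
$$\sigma(V_{i+1})\le\max\big\{16\sigma(V_i),\ 4c_0\beta(1+\log n)^2\psi(\delta)\big\}.$$
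Let $X$ be the expression in parentheses in (3.7). By induction, $\sigma(V_l)\le8\cdot16^{q-1}c_0X$. Since $t_l=m+n$ and $r_{l-1}<\beta$,
$$\sigma(U^{m+n})\le\sigma(V_l)+2\delta\beta\le9\cdot16^{q-1}c_0X .$$
Lemma 2.4(iii) completes the proof. □

For the sum of the residuals, the loss is only logarithmic.

**Theorem 3.4** *There is an absolute constant $c$ with the following property. If $F(T)\ne\emptyset$, then every orbit with errors satisfies, for all $N\ge2$,*
$$\sum_{n<N}\|x_n-Tx_n\|\le c\,(\log N)^4\,\psi\Big(\operatorname{dist}(x_0,F(T))+\sum_{n<N}\|e_n\|\Big).$$

*Proof* We may assume that $N=2^J$, by setting the later errors equal to zero and enlarging $N$. Put
$$\rho=\sqrt2\Big(\operatorname{dist}(x_0,F(T))+\sum_{n<N}\|e_n\|\Big).$$
The case $\rho=0$ is trivial, so let $\rho>0$. By Lemma 2.4(iv) and (2.2), the states $U^0,\dots,U^N$ lie within $\rho$ of one fixed point of $\mathbf T$. Hence $\|d_n\|\le3\rho$ for $n<N$, and $\Lambda_J\le3\rho$ by (2.3).

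For $m<n<N$ put
$$a(m,n)=\|W^n-W^m\|-\|U^{n+1}-U^{m+1}\|\ge0 .$$
By (2.5) and telescoping,
$$\sum_{m<N-h}a(m,m+h)\le\|U^h-U^0\|+2\sum_{n<N}\|e_n\|\le4\rho\qquad(1\le h<N).\tag{3.8}$$

Fix $1\le j\le J$. For $I\in\mathcal D_j$ let $\ell_I=\sum_{n\in I}\|d_n\|$, so that $\ell_I\le3N\rho$. If $m<n$ belong to $I$, then
$$\|W^n-W^m\|\le\|U^n-U^m\|+\|d_n\|+\|d_m\|\le2\ell_I .$$
Factoring the difference of squares in (2.4) gives
$$p_kQ_k(m,n)\le2\ell_I\,a(m,n)\qquad(k\in\mathbb Z).\tag{3.9}$$

Since $\Delta(I)\le\ell_I$, the blocks with $\ell_I<\rho/N$ contribute at most $\rho$ to $\sum_{I\in\mathcal D_j}\Delta(I)$. For any other block, choose $k$ with
$$\frac{\ell_I}{24J}<2^k\le\frac{\ell_I}{12J}.$$
Then $|k-\log\rho|\le6J$, and so $1/p_k\le9J^2\psi(\rho)/\rho$. Lemma 2.5 and (3.9) yield
$$\Delta(I)\le\frac{\ell_I}{2J}+\frac{432J^3\psi(\rho)}{2^j\rho}\sum_{m,n\in I,\ m<n}a(m,n).$$
We sum over the blocks and use (3.8) for $h<2^j$. This gives
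$$\sum_{I\in\mathcal D_j}\Delta(I)\le\frac{\Lambda_0}{2J}+\rho+1728J^3\psi(\rho).$$
By (2.6), it follows that
$$\Lambda_0/2\le3\rho+J\rho+1728J^4\psi(\rho).$$
Since $\sum_{n<N}\|x_n-Tx_n\|\le\Lambda_0+\rho$, the theorem follows from (2.1). □

**Corollary 3.5** *Suppose that $F(T)\ne\emptyset$, and let $\{x_n\}$ be generated by (1.1).*

(i) *If $\sum\|e_n\|<\infty$, then $\{x_n\}$ converges strongly to a fixed point of $T$, and $\min_{j<n}\|x_j-Tx_j\|=O((\log n)^4/n)$.*

(ii) *Let $\|e_n\|=O(n^{-a})$. If $a>1$, then $\|x_n-Tx_n\|=o(1/n)$. If $0<a\le1$, then $\|x_n-Tx_n\|=O(n^{-b})$ for every $b<a$.*

(iii) *Suppose that $\|Tx-x_0\|\le M$ for all $x$ and $\|e_n\|\le M$ for all $n$. For $0<b<1$ there is a constant $c(b,M)$ such that*
$$\limsup_n\|x_n-Tx_n\|\le c(b,M)\big(\limsup_n\|e_n\|\big)^b .$$
*In particular, the residual tends to zero if $e_n\to0$.*

*Proof* (i) The exact orbit of $U^m$ converges by Theorem 3.2. By (2.2), it stays within $\sum_{j\ge m}\|e_j\|$ of the given orbit. Hence $\{U^n\}$ is Cauchy. Its limit is fixed because $U^{n+1}-\mathbf TU^n\to0$. The rate follows from Theorem 3.4.

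(ii) Use (3.7) with $m\in\{n-1,n\}$. Then $\delta=O(n^{-a})$, and the second term is $O(n^{1/q-a}(\log n)^4)$. If $a>1$, then $R\to0$ by (i), and we take $1/q<a-1$. If $a\le1$, then (2.2) and Lemma 2.4(iv) give $R=O(n^{1-a}\log n)$, and we take $1/q<a-b$.

(iii) Let $s_n=\sum_{j<n}d_j$ and $\mu_n=\max_{j\le n}\|s_j\|$. If $2^k>\mu_n$, then $u_k^n=s_n$. Thus $\|u_k^n\|\le\mu_n$ for all $k\in\mathbb Z$, and $\|x_n-x_0\|\le\mu_n$. From
$$s_{n+1}=(1-p_\infty)s_n-\sum_{k\in\mathbb Z}p_ku_k^n+(Tx_n-x_0+e_n)$$
we get $\|s_{n+1}\|\le0.88\mu_n+2M$. By induction $\mu_n\le17M$, so $\operatorname{dist}(x_n,F(T))\le18M$.

Put $\bar\delta=\limsup\|e_n\|$ and let $m\to\infty$ in (3.7). If $\bar\delta>0$, take $n=\lceil1/\bar\delta\rceil$ and $1/q<1-b$. If $\bar\delta=0$, let $n\to\infty$. □

**Remark 3.6** No method has a uniform bound of order better than $n^{-a}$ under errors $\|e_j\|\le(j+1)^{-a}$. Indeed, let $v$ be a unit vector. The first $n$ evaluations of either constant mapping $T\equiv\pm n^{-a}v$ may return $0$, and every point has residual at least $n^{-a}$ for one of these mappings.

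For comparison, consider Halpern's iteration
$$x_{n+1}=\tfrac1{n+2}x_0+\tfrac{n+1}{n+2}(Tx_n+e_n)$$
on $\mathbb R$, with $T=-I$, $x_0=0$ and $e_n=(-1)^n(n+1)^{-a}$. Then $|x_n|=(n+1)^{-1}\sum_{j=1}^nj^{1-a}$, which has order $n^{1-a}$ for $a<2$.

With nonsummable errors our conclusions concern the residual only. The iterates may diverge, as $T=I$ shows.

**Remark 3.7** Few auxiliary vectors are needed. Let $\varepsilon\le\rho$ be a target accuracy, where $\rho\ge\sqrt2\operatorname{dist}(x_0,F(T))$. For all accuracies at least $\varepsilon$, the choice (3.5) uses only radii with
$$2^{-12}\rho(\varepsilon/\rho)^{3/2}\le2^k\le\rho/8 .$$
Delete the other coordinates and add their weights to $p_\infty$. The same proof gives a stationary nonexpansive iteration with $O(1+\log(\rho/\varepsilon))$ vectors. Without errors, it reaches $\sigma\le\varepsilon$ within $c_0\psi(\rho)/\varepsilon$ steps.

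If no accuracy is prescribed, one can instead reset to zero, after each exact step $n$, all coordinates with $2^k\le(n+1)^{-2}$. Then (2.2) holds with $(j+1)^{-2}$ in place of $\|e_j\|$. Theorem 3.3 and the convergence in Corollary 3.5(i) use the errors only through (2.2), so strong convergence and the rate $o(1/n)$ persist. The coordinates with $2^k>1+\sum_{j<n}\|d_j\|$ all coincide. Hence $O(\log n)$ vectors are stored at step $n$.

The algorithm also profits from an error bound without being restarted.

**Corollary 3.8** *Suppose that $F(T)\ne\emptyset$ and that an exact orbit satisfies $\operatorname{dist}(x_n,F(T))\le\kappa\|x_n-Tx_n\|^b$ for all $n$, where $\kappa>0$ and $0<b\le1$. As $\varepsilon\to0$, the residual is at most $\varepsilon$ after $O(\kappa\varepsilon^{b-1}\log^2(1/\varepsilon))$ steps if $b<1$, and after $O(\kappa\log^3(1/\varepsilon))$ steps if $b=1$.*

*Proof* Suppose that the residual at step $m$ is at most $t$. By (3.6), it is at most $t/2$ at every step $m+n$ with $n\ge6c_0\psi(\kappa t^b)/t$. Add these numbers, rounded up, over the values $t=2^{-i}\|x_0-Tx_0\|$, $i\ge0$, that exceed $\varepsilon$. □

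We now specialize to the two problems considered in [9].

**Corollary 3.9** *Let $C\subset H$ be nonempty, closed and convex. Let $A\colon C\to H$ be $\alpha$-inverse strongly monotone, and let $B$ be maximal monotone with domain in $C$. Fix $0<\lambda\le2\alpha$ and put $G=J_\lambda(I-\lambda A)P_C$. Suppose that $\|e_n\|=O(n^{-a})$ with $a>1$.*

(i) *If $(A+B)^{-1}(0)\ne\emptyset$, then (1.1) with $T=G$ converges strongly to a zero of $A+B$. The points $w_n=Gx_n$ satisfy*
$$\operatorname{dist}(0,(A+B)w_n)\le\lambda^{-1}\|x_n-w_n\|=o(1/n).$$

(ii) *Let $S\colon C\to C$ be nonexpansive, with $\Omega=F(S)\cap(A+B)^{-1}(0)\ne\emptyset$. Then (1.1) with $T=\frac12(SP_C+G)$ converges strongly to a point of $\Omega$. The residual of $T$ is $o(1/n)$, and the separate residuals of $SP_C$ and $G$ are $o(n^{-1/2})$.*

*Proof* By Lemma 2.2, $G$ is nonexpansive. Its range lies in $C$, so $F(G)=(A+B)^{-1}(0)$. The vector
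$$\lambda^{-1}\big((I-\lambda A)P_Cx_n-(I-\lambda A)w_n\big)$$
belongs to $(A+B)w_n$. Its norm is at most $\lambda^{-1}\|x_n-w_n\|$, because $P_Cw_n=w_n$. Now (i) follows from Corollary 3.5.

For (ii), let $z\in\Omega$. The parallelogram law gives
$$\|SP_Cx-Gx\|^2\le4\big(\|x-z\|^2-\|Tx-z\|^2\big)\le8\|x-z\|\,\|x-Tx\| .$$
Hence $F(T)=\Omega$, and Corollary 3.5 gives all the assertions. □

The inequality in (i) holds whatever the errors are. Thus the estimates for nonsummable errors also apply to $\operatorname{dist}(0,(A+B)w_n)$.

## 4 Applications

We first consider equilibrium problems. Let $C\subset H$ be nonempty, closed and convex. Let $\Phi\colon C\times C\to\mathbb R$ satisfy $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,x)\le0$. Suppose that $\Phi$ is upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. The problem is to find $z\in C$ such that
$$\Phi(z,y)\ge0\quad\text{for all }y\in C.\tag{4.1}$$
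By [7], for $\lambda>0$ and $x\in H$ there is a unique $T_\lambda x\in C$ with
$$\lambda\Phi(T_\lambda x,y)+\langle y-T_\lambda x,T_\lambda x-x\rangle\ge0\quad\text{for all }y\in C.\tag{4.2}$$
Moreover, $T_\lambda$ is firmly nonexpansive, and its fixed points are the solutions of (4.1).

**Theorem 4.1** *Under these assumptions, suppose that (4.1) has a solution. Let $\{x_n\}$ be generated by (1.1) with $T=T_\lambda$ and $\|e_n\|=O(n^{-a})$, $a>1$. Then $x_n$ and $y_n=T_\lambda x_n$ converge strongly to a solution, and there are numbers $\varepsilon_n=o(1/n)$ such that*
$$\Phi(y_n,y)\ge-\varepsilon_n\|y-y_n\|\quad\text{for all }y\in C .$$

*Proof* Apply Corollary 3.5 and (4.2), with $\varepsilon_n=\|x_n-y_n\|/\lambda$. □

Next, let $f,g\colon H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. For the minimization of $f+g$, the last iterate of the Douglas–Rachford method has residual and objective error $o(n^{-1/2})$, and this exponent is sharp for the residual [10]. We apply (1.1) to the nonexpansive Peaceman–Rachford mapping
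$$T=(2\operatorname{prox}_{\lambda g}-I)(2\operatorname{prox}_{\lambda f}-I),\qquad\lambda>0 .$$

**Theorem 4.2** *Suppose that $\partial f+\partial g$ has a zero. Let $\{x_n\}$ be generated by (1.1) with this $T$ and $\|e_n\|=O(n^{-a})$, $a>1$. Put $y_n=\operatorname{prox}_{\lambda f}x_n$ and $w_n=\operatorname{prox}_{\lambda g}(2y_n-x_n)$. Then $y_n$ and $w_n$ converge strongly to the same minimizer of $f+g$, and*
$$\|y_n-w_n\|=o(1/n),\qquad|f(y_n)+g(w_n)-\min(f+g)|=o(1/n).$$

*Proof* If $v\in\partial f(y)$ and $-v\in\partial g(y)$, then $y+\lambda v\in F(T)$. Also $Tx_n-x_n=2(w_n-y_n)$. By Corollary 3.5, $x_n\to x^*\in F(T)$ and $\|y_n-w_n\|=o(1/n)$. Hence $y_n$ and $w_n$ converge to $y^*=\operatorname{prox}_{\lambda f}x^*$. The vector $v^*=(x^*-y^*)/\lambda$ satisfies $v^*\in\partial f(y^*)$ and $-v^*\in\partial g(y^*)$, so $y^*$ is a minimizer.

Put $v_n=(x_n-y_n)/\lambda\in\partial f(y_n)$. Then $(y_n-w_n)/\lambda-v_n\in\partial g(w_n)$. The subgradient inequalities give
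$$\langle v^*,y_n-w_n\rangle\le f(y_n)+g(w_n)-(f+g)(y^*)\le\big\langle v_n+\lambda^{-1}(w_n-y^*),\,y_n-w_n\big\rangle .$$
Both bounds are $o(1/n)$. □

## References

1. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. Adv. Neural Inf. Process. Syst. **31** (2018)
2. Bauschke, H.H.; Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
3. Boikanyo, O.A.; Moroşanu, G.: A proximal point algorithm converging strongly for general errors. Optim. Lett. **4**, 635–641 (2010)
4. Boţ, R.I.; Nguyen, D.-K.: Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. SIAM J. Numer. Anal. **61**, 2813–2843 (2023)
5. Bravo, M.; Cominetti, R.; Pavez-Signé, M.: Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. Math. Program. **175**, 241–262 (2019)
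6. Brezis, H.: Propriétés régularisantes de certains semi-groupes non linéaires. Israel J. Math. **9**, 513–534 (1971)
7. Combettes, P.L.; Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
8. Cutkosky, A.: Combining online learning guarantees. In: Conference on Learning Theory (2019)
9. Dadashi, V.; Postolache, M.: Forward–backward splitting algorithm for fixed point problems and zeros of the sum of monotone operators. Arab. J. Math. **9**, 89–99 (2020)
10. Davis, D.; Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer, Cham (2016)
11. Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: Conference on Learning Theory (2020)
12. Golowich, N.; Pattathil, S.; Daskalakis, C.: Tight last-iterate convergence rates for no-regret learning in multi-player games. Adv. Neural Inf. Process. Syst. **33** (2020)
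13. Gu, G.; Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, 1905–1921 (2020)
14. Jones, P.W.: Rectifiable sets and the traveling salesman problem. Invent. Math. **102**, 1–15 (1990)
15. Kim, D.: Accelerated proximal point method for maximally monotone operators. Math. Program. **190**, 57–87 (2021)
16. Krejčí, P.: Hysteresis, Convexity and Dissipation in Hyperbolic Equations. Gakkōtosho, Tokyo (1996)
17. Le, B.K.; Mordukhovich, B.S.; Théra, M.A.: Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536 (2026)
18. Liang, L.; Toh, K.-C.; Zhu, J.-J.: An inexact Halpern iteration with application to distributionally robust optimization. Preprint (2024)
19. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
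20. Moreau, J.J.: Evolution problem associated with a moving convex set in a Hilbert space. J. Differ. Equ. **26**, 347–374 (1977)
21. Moreau, J.J.: Un cas de convergence des itérées d'une contraction d'un espace hilbertien. C. R. Acad. Sci. Paris Sér. A **286**, 143–144 (1978)
22. Park, J.; Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: International Conference on Machine Learning (2022)
23. Passty, G.B.: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. **72**, 383–390 (1979)
24. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
25. Sabach, S.; Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
26. Yao, Y.; Shahzad, N.: Strong convergence of a proximal point algorithm with general errors. Optim. Lett. **6**, 621–628 (2012)
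27. Yoon, T.; Ryu, E.K.; Grimmer, B.: H-invariance theory: a complete characterization of minimax optimal fixed-point algorithms. arXiv:2511.14915 (2025)
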